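# On the Sample Cost of Black-Box Attacks in Adversarially Robust Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained classifier is random, because its training set is. An adversary may know only the law of this classifier (a transfer attack), may query it for labels (a black-box attack), or may see it entirely (a white-box attack). We determine how much data each level of access costs the learner in the worst case. If $n$ samples suffice against transfer attacks, a randomized ensemble needs $O(n\sqrt N)$ samples against $N$ adaptive queries. At a slightly smaller radius, it needs $O(nd)$ samples against white-box attacks in dimension $d$. Both bounds are optimal: for two Gaussian classes with unknown covariances, $O(1)$ samples suffice against transfer attacks, and $\Theta(\min\{\sqrt N,d\})$ are necessary and sufficient against $N$ queries. The lower bound comes from one explicit label-only attack that works against every stateless defense, randomized or not. We also find the sample complexity for every query budget in the Gaussian mean model of Schmidt et al. under Euclidean attacks. There, weight noise injection is optimal and improves quadratically on deterministic linear classifiers.

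## 1 Introduction

Adversarial examples [21] can be produced with very different amounts of access to a model. A transfer attack trains surrogate models and reuses their adversarial examples [17]. A decision-based attack submits inputs to the deployed model and observes its labels [4]. A white-box attack reads the model itself. Deployed classifiers often face the first two kinds, while the classical sample complexity bounds concern the third. Schmidt et al. [19] show that white-box robustness can require about $\sqrt d$ times more data than standard accuracy, and Bhattacharjee et al. [2] obtain a factor $d$.

There are reasons to think that limited access makes the learner's job easier. Głuch and Urbanke [11] derive query lower bounds for particular learning algorithms from the entropy of their decision boundaries. Qin et al. [18] show that noise at inference time slows down particular query attacks.

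Other results point in the opposite direction. Gnecco Heredia et al. [12] prove that every probabilistic binary classifier is matched by a deterministic one against a white-box adversary; see [23] for the multiclass case. Lucas et al. [15] find that fixing the seed of several defenses costs little. On product distributions, polynomially many queries suffice to attack any classifier whose clean error is not too small [9, 16].

How much, then, does a learner gain by keeping its model secret, and how quickly do queries take that gain away? Our starting point is that a learning algorithm defines a mixture in the sense of [12], with the training set as the source of randomness. The *matching penny gap* of this mixture is exactly the difference between its white-box risk and its transfer risk. We study how an adversary crosses this gap, and make the following contributions.

- **From transfer robustness to query robustness.** For any learner, the randomized ensemble of $M$ independently trained copies has risk under $N$ queries at most $O(\sqrt N/M)$ above the learner's transfer risk. Together with a white-box bound, this limits the sample overhead to $O(\min\{\sqrt N,d\})$. The argument adapts ideas from adaptive data analysis (Section 3).

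- **From label queries to optimal attacks.** Our main result is an $N$-query attack of Euclidean radius $\epsilon\le\sqrt d$ that knows neither the learner nor the data distribution. It brings every learner down to nearly chance level unless the training set carries
$$\Omega\big(\min\{\epsilon^2,\ \epsilon\sqrt{N/d}\}\big)$$
nats about a test point, measured against a standard Gaussian. It requires no smoothness of the classifier and no lower bound on its clean error (Section 4).

- **Families of distributions for which the bounds are tight.** For Gaussian classes with unknown covariances, the overhead is $\Theta(\min\{\sqrt N,d\})$. In particular, every model trained on $n\le cd$ samples is broken by $O(n^2)$ label queries, however large $d$ is. For Gaussian classes with unknown means, we obtain matching bounds in $\epsilon$, $N$ and $d$ (Section 5).

**Notation.** We write $[K]=\{1,\dots,K\}$, and $B_\epsilon(x)$ for the closed ball of radius $\epsilon$ in $\mathbb R^d$. The norm is arbitrary in Sections 2 and 3, and Euclidean afterwards. The standard Gaussian measure on $\mathbb R^d$ is $\gamma_d$. Logarithms are natural. We use the chain rule for relative entropy, the bound $\mathrm{KL}\le\chi^2$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

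## 2 Preliminaries

### 2.1 Adversarially Robust Learning

Let $\rho$ be a distribution on $\mathbb R^d\times[K]$. A probabilistic classifier $\mathbf h$ assigns to each input $z$ a probability vector $\mathbf h(z)$, from which its label is drawn. Its adversarial risk is
$$\mathcal R_\epsilon(\mathbf h)=\mathbb E_{(x,y)\sim\rho}\Big[\sup_{x'\in B_\epsilon(x)}\big(1-\mathbf h(x')_y\big)\Big].$$
Deterministic classifiers are a special case. A *learner* $L$ maps a training set $S\sim\rho^n$ and private coins to a probabilistic classifier $\mathbf h$. We place no restriction on the form of $\mathbf h$ or on running time.

### 2.2 Threat Model

An *$N$-query attack* receives a test pair $(x,y)\sim\rho$, independent of $S$. It may know $\rho$ and $L$, but it sees neither $S$ nor the learner's coins. It adaptively chooses $N$ points $z$ anywhere in $\mathbb R^d$, and for each one receives a fresh label drawn from $\mathbf h(z)$. It then outputs $x'\in B_\epsilon(x)$. The loss it causes is $\mathbb E[1-\mathbf h(x')_y]$, where the expectation includes the training.

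For $1\le N<\infty$, let $\mathcal R^N_\epsilon(L,\rho)$ be the supremum of this loss over all $N$-query attacks. The model covers secret keys, preprocessing, ensembles and noise injection. It assumes that the defense is *stateless*: $\mathbf h$ does not change in response to queries.

### 2.3 Learning Algorithms as Mixtures

Let $\mu$ be the law of the trained classifier, and let $\mathbf h_\mu(z)=\mathbb E_{\mathbf h\sim\mu}[\mathbf h(z)]$. An adversary with no queries can at best attack $\mathbf h_\mu$, however many surrogates it trains. We therefore define the *transfer risk* and the *white-box risk* by
$$\mathcal R^0_\epsilon(L,\rho)=\mathcal R_\epsilon(\mathbf h_\mu),\qquad \mathcal R^\infty_\epsilon(L,\rho)=\mathbb E_{\mathbf h\sim\mu}[\mathcal R_\epsilon(\mathbf h)].$$
Clearly $\mathcal R^N_\epsilon\le\mathcal R^\infty_\epsilon$ for every $N$. When $L$ outputs deterministic classifiers, $\mathcal R^\infty_\epsilon-\mathcal R^0_\epsilon$ is the expected matching penny gap of $\mathbf h_\mu$ [12, Section 3].

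**Definition 1 (Sample complexity).** For a family $\mathcal D$ of distributions and $0\le N\le\infty$, let $n_N(\mathcal D,\epsilon,\eta)$ be the least $n\ge1$ for which some learner with $n$ samples has $\mathcal R^N_\epsilon(L,\rho)\le\eta$ for all $\rho\in\mathcal D$.

**Remark 1 (Measurability).** Learners and attacks are assumed jointly Borel in their arguments. Suprema over balls are then universally measurable, so the risks are well defined; see [12, Appendix A].

## 3 From Transfer Robustness to Query Robustness

In this section we may assume that $L$ outputs deterministic classifiers. Indeed, the learner can draw one uniform variable during training and use it to sample every label by inverse transform. This leaves $\mathbf h_\mu$ unchanged.

Let $L^M$ be the learner that runs $L$ independently on $M$ disjoint training sets, obtains $h_1,\dots,h_M$, and outputs their uniform *randomized ensemble*. Each prediction is made by one member, chosen afresh.

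**Theorem 1.** *Let $L$ be any learner and $\rho$ any distribution.*

*(a) For all finite $N\ge1$,*
$$\mathcal R^N_\epsilon(L^M,\rho)\le\mathcal R^0_\epsilon(L,\rho)+\frac{2\sqrt{KN}}{M}.$$

*(b) Let $\epsilon<\epsilon_0$. There is a fixed rounding of the input such that the rounded ensemble $\widetilde L^M$ satisfies*
$$\mathcal R^\infty_\epsilon(\widetilde L^M,\rho)\le\mathcal R^0_{\epsilon_0}(L,\rho)+\sqrt{\frac{d}{2M}\log\Big(1+\frac{2\epsilon_0}{\epsilon_0-\epsilon}\Big)}.$$

*Proof.* (a) We may assume $\sqrt{KN}\le M$ and $M\ge2$, since otherwise the bound is trivial. Fix an attack, and condition on $(x,y)$, on the attack's coins and on $h_1,\dots,h_M$. The queries and the output $x'$ are now functions of the answers received so far.

Call member $j$ *alone* at $z$ if no other member gives the label $h_j(z)$. Consider three laws on transcripts in $[K]^N$:

- $P$ is the true law;
- $Q_j$ is the law when member $j$ is removed from the ensemble;
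- $P_j$ answers as $P$ at queries where $j$ is alone, and as $Q_j$ at all others.

Let $E_j$ be the set of transcripts in which some query $z$ where $j$ is alone is answered by $h_j(z)$. Every transcript outside $E_j$ is at most as likely under $P_j$ as under $Q_j$. Hence the event $A_j=\{h_j(x')\ne y\}$ satisfies
$$P(A_j)\le Q_j(A_j)+P(E_j)+\mathrm{TV}(P,P_j).\tag{1}$$
The loss of the ensemble is the average of the left side over $j$. We bound the three terms on the right.

Under $Q_j$, the output is produced without using $h_j$. Once the conditioning is removed, $h_j$ is independent of $(x,y,x')$, so $\mathbb E[Q_j(A_j)]\le\mathcal R^0_\epsilon(L,\rho)$.

At each query at most $K$ members are alone, and each of their labels is returned with probability $1/M$. Thus $\sum_jP(E_j)\le KN/M$.

Finally, consider a query at which the label of member $j$ has $m\ge2$ votes. The $\chi^2$ divergence of the true answer from the answer without $j$ is
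$$\frac{M-1}{M^2}\Big(M-m+\frac{m^2}{m-1}\Big)-1=\frac{M-m}{(m-1)M^2}\le\frac{2}{mM}.$$
Summing over all members that are not alone gives at most $2K/M$. The chain rule yields $\sum_j\mathrm{KL}(P\|P_j)\le2KN/M$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(P,P_j)$ is at most $\sqrt{KN}/M$.

Averaging (1) gives an excess risk of at most $KN/M^2+\sqrt{KN}/M\le2\sqrt{KN}/M$.

(b) Put $\delta=\epsilon_0-\epsilon$, and round each input to a nearest point of a maximal $\delta$-separated subset of $\mathbb R^d$. The ball $B_\epsilon(x)$ is mapped to net points in $B_{\epsilon_0}(x)$. By comparing volumes, there are at most $J=(1+2\epsilon_0/\delta)^d$ of these.

At each such point, the loss is an average of $M$ independent Bernoulli variables with mean at most $\sup_{z\in B_{\epsilon_0}(x)}(1-\mathbf h_\mu(z)_y)$. By Hoeffding's maximal inequality, the largest upward deviation has expectation at most $\sqrt{\log J/(2M)}$. Integrate over $(x,y)$. ∎

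**Corollary 1.** *Fix $K$, $\eta$ and the ratio $\epsilon/\epsilon_0<1$. For every family $\mathcal D$ and every $1\le N\le\infty$,*
$$n_N(\mathcal D,\epsilon,2\eta)\le O\big(\min\{\sqrt N,d\}\big)\cdot n_0(\mathcal D,\epsilon_0,\eta).$$

**Links with adaptive data analysis.** The idea that about $\sqrt N$ independent copies withstand $N$ adaptive queries appears in robust streaming [13], and ensembles trained on disjoint data are used for private prediction [8]. Blanc [3] showed that the noise of subsampling alone gives such protection. Part (a) is a version of his principle for adversarial risk, and part (b) is a standard net argument. What remains to be decided is whether some other defense does better.

## 4 From Label Queries to Optimal Attacks

An attack on arbitrary defenses cannot rely on following gradients from the test point. The classifier may be constant near that point, or may have been designed with misleading gradients.

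Our attack instead rebuilds the test point from the origin, in $N$ random increments. Its analysis tracks the average prediction that would result if the remaining increments were pure Gaussian noise. The true increments are not pure noise, and they move this average by an amount *linear* in its gradient. One query per increment moves it back by an amount *quadratic* in the same gradient. Completing the square gives a bound that does not depend on the classifier.

### 4.1 Steering a Prediction with One Query per Step

We use two standard facts about Gaussian space.

- *Talagrand's inequality* [22]. Any law $P$ on $\mathbb R^d$ has a coupling $\xi\sim P$, $\xi'\sim\gamma_d$ with $\mathbb E\|\xi-\xi'\|^2\le2\,\mathrm{KL}(P\|\gamma_d)$.
- *Hermite expansion.* Every $\varphi\in L^2(\gamma_d)$ is an orthogonal sum $\sum_{m\ge0}\varphi_m$, where $\varphi_m$ has the parity of $m$ and $\|\varphi_1\|_{L^2}=\|\mathbb E[g\varphi(g)]\|$. The operator $T_t\varphi(z)=\mathbb E[\varphi(tz+\sqrt{1-t^2}\,g)]$ multiplies $\varphi_m$ by $t^m$. Here and below, $g\sim\gamma_d$.

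A *query* to a Borel function $f:\mathbb R^d\to[-1,1]$ at $z$ returns a fresh sign $a\in\{\pm1\}$ with mean $f(z)$.

**Lemma 1 (Steering).** *Let $1\le\beta\le\sqrt N$ and $\lambda=\beta/\sqrt N$. There is a procedure, depending only on $d,N,\beta$, that takes a point $x$, makes $N$ queries and returns a point $x'$, with the following property. For every $f$ and every law $P$ of $x$, with $\kappa=\mathrm{KL}(P\|\gamma_d)<\infty$,*
$$\mathbb E f(x')\ge\mathbb E f\big(\sqrt{1+2\lambda^2}\,g\big)-\frac{9\kappa}{\beta},\tag{2}$$
$$\mathbb E\|x'-x\|^2\le4\lambda^2d+16\beta+72\kappa.\tag{3}$$

*Proof.* **The procedure.** For $0\le i\le N$ let
$$\tau_i=\Big(\frac{N-i}{N}\Big)^2+\lambda^2\,\frac{N-i}{N}+\lambda^2,$$
so that $\tau_0=1+2\lambda^2$ and $\tau_N=\lambda^2$. For $i\in[N]$ let
$$\Delta_i=\frac{2(N-i)+1}{N^2},\qquad \sigma_i^2=\tau_{i-1}-\Delta_i=\tau_i+\frac{\beta^2}{N^2}.$$
Then $\sum_i\Delta_i=1$ and $\sigma_i\le2$. Since $\sigma_i\ge(N-i)/N$ and $\sigma_i\ge\lambda\ge1/N$, we have
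$$\Delta_i\le\frac{3\sigma_i}{N},\qquad\frac{\Delta_i}{\sigma_i^2}\le\frac{3}{N\lambda}\le\frac3\beta.\tag{4}$$

Given $x$, draw $\xi_1,\dots,\xi_N$ from the law of $N$ independent standard Gaussian vectors conditioned on $\sum_i\sqrt{\Delta_i}\,\xi_i=x$. Draw $g_0,\dots,g_N\sim\gamma_d$ independently. Set $s_0=0$, and for $i=1,\dots,N$:

1. put $r_i=s_{i-1}+\sqrt{\Delta_i}\,\xi_i$;
2. query $f$ at $r_i+\sigma_ig_i$, and receive $a_i\in\{\pm1\}$;
3. put $s_i=r_i+\frac\beta N\,a_ig_i$.

Return $x'=s_N+\lambda g_0$.

**Setting up the analysis.** Let $F_\tau(z)=\mathbb Ef(z+\sqrt\tau\,g)$. Gaussian differentiation gives
$$\nabla F_{\sigma^2}(z)=\sigma^{-1}\,\mathbb E[g\,f(z+\sigma g)],\qquad \nabla^2F_{\sigma^2}(z)=\sigma^{-2}\,\mathbb E[(gg^\top-I)f(z+\sigma g)].$$
The Hessian therefore has operator norm at most $2/\sigma^2$. Write
$$w_i=\nabla F_{\sigma_i^2}(r_i),\qquad\Gamma_i=\frac{\beta\sigma_i}{N}\|w_i\|^2,\qquad\Gamma=\sum_{i=1}^N\Gamma_i.$$

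The law of $(\xi_1,\dots,\xi_N)$ has density $\frac{dP}{d\gamma_d}\big(\sum_i\sqrt{\Delta_i}\xi_i\big)$ with respect to $\gamma_d^{\otimes N}$, so its relative entropy is $\kappa$. Let $\kappa_i$ be the relative entropy, with respect to $\gamma_d$, of the law of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$. The chain rule gives $\sum_i\mathbb E\kappa_i=\kappa$.

Let $\mathcal F_{i-1}$ be generated by $(\xi_j,g_j,a_j)_{1\le j<i}$. The earlier pairs $(g_j,a_j)$ are produced from $\xi_1,\dots,\xi_{i-1}$ and independent coins. Hence $\xi_i$ has the same conditional law given $\mathcal F_{i-1}$ as given $\xi_1,\dots,\xi_{i-1}$.

**The effect of an increment of $x$.** Condition on $\mathcal F_{i-1}$. Couple $\xi_i$ with $\xi'\sim\gamma_d$ so that $D=\|\xi_i-\xi'\|$ has second moment at most $2\kappa_i$. Taylor expansion at $r_i$, followed by (4) and the AM–GM inequality, gives
$$F_{\sigma_i^2}\big(s_{i-1}+\sqrt{\Delta_i}\,\xi'\big)-F_{\sigma_i^2}(r_i)\le\sqrt{\Delta_i}\,\|w_i\|D+\frac{\Delta_iD^2}{\sigma_i^2}\le\frac{\Gamma_i}{2}+\frac{3D^2}{2\beta}+\frac{3D^2}{\beta}.$$
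The first term on the left has conditional mean $F_{\tau_{i-1}}(s_{i-1})$. Therefore
$$\mathbb EF_{\sigma_i^2}(r_i)\ge\mathbb EF_{\tau_{i-1}}(s_{i-1})-\frac12\mathbb E\Gamma_i-\frac9\beta\,\mathbb E\kappa_i.\tag{5}$$

**The effect of a query.** Condition on $\mathcal F_{i-1}$ and $\xi_i$. Put $\varphi(z)=f(r_i+\sigma_iz)$ and $t=\beta/(N\sigma_i)\in(0,1)$. Since $\sigma_i^2(1-t^2)=\tau_i$, we have $F_{\tau_i}(s_i)=T_t\varphi(a_ig_i)$. Given $g_i$, the sign $a_i$ has mean $\varphi(g_i)$. The conditional mean of $F_{\tau_i}(s_i)$ is thus
$$\mathbb E\Big[\frac{T_t\varphi(g)+T_t\varphi(-g)}2\Big]+\mathbb E\Big[\varphi(g)\,\frac{T_t\varphi(g)-T_t\varphi(-g)}2\Big]=\mathbb E\varphi(g)+\sum_{m\text{ odd}}t^m\|\varphi_m\|_{L^2}^2.$$
Here $\mathbb E\varphi(g)=F_{\sigma_i^2}(r_i)$. Every term of the sum is nonnegative, whatever $f$ is, and the term $m=1$ equals $t\sigma_i^2\|w_i\|^2=\Gamma_i$. Therefore
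$$\mathbb EF_{\tau_i}(s_i)\ge\mathbb EF_{\sigma_i^2}(r_i)+\mathbb E\Gamma_i.\tag{6}$$

Add (5) and (6) over all $i$, and use $\mathbb Ef(x')=\mathbb EF_{\tau_N}(s_N)$. We obtain
$$\mathbb Ef(x')\ge F_{\tau_0}(0)+\frac12\mathbb E\Gamma-\frac{9\kappa}\beta.$$
This proves (2). Since $|f|\le1$, it also gives $\mathbb E\Gamma\le4+18\kappa/\beta$.

**The size of the perturbation.** Given $\mathcal F_{i-1}$ and $\xi_i$, the vector $a_ig_i$ has mean $\sigma_iw_i$ and second moment $d$. Decompose
$$x'-x=\Big(\lambda g_0+\frac\beta N\sum_i(a_ig_i-\sigma_iw_i)\Big)+\frac\beta N\sum_i\sigma_iw_i.$$
The summands of the first part are orthogonal in $L^2$, so it has second moment at most $\lambda^2d+\beta^2d/N=2\lambda^2d$. By Cauchy–Schwarz, the second part has squared norm at most $\big(\frac\beta N\sum_i\sigma_i\big)\Gamma\le2\beta\Gamma$, whose mean is at most $8\beta+36\kappa$. The inequality $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ now gives (3). ∎

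### 4.2 Application: An Attack on Every Learning Algorithm

Let $\Pi$ be a prior over distributions on $\mathbb R^d\times[K]$, each with uniformly distributed labels. Draw $\rho\sim\Pi$, and then independently $S\sim\rho^n$ and $(x,y)\sim\rho$. Define
$$\kappa_n(\Pi)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(x\mid S,y)\,\|\,\gamma_d\big),\qquad \Lambda_N(\epsilon)=\min\big\{\epsilon^2,\ \epsilon\sqrt{N/d}\big\}.$$
The first quantity measures what the training set and the label reveal about a test point.

**Theorem 2.** *Let $0<\epsilon\le\sqrt d$, $\eta\in(0,1)$ and $1\le N<\infty$. There is an $N$-query attack of radius $\epsilon$, depending only on $d,N,\epsilon,\eta$, with the following property. If*
$$\kappa_n(\Pi)\le\frac{\eta^3}{600}\,\Lambda_N(\epsilon),$$
*then against every learner with $n$ samples its loss, averaged over $\rho\sim\Pi$, is at least $1-1/K-\eta$.*

*Proof.* Put $\beta=\eta\Lambda_N(\epsilon)/64$ and $\kappa=\kappa_n(\Pi)$. Then $\beta\le\sqrt N$ and $\kappa\le\eta^2\beta/9$. The label $y$ is uniform and independent of the trained classifier. Hence every point $z$ independent of $(\mathbf h,y)$ satisfies
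$$\mathbb E[1-\mathbf h(z)_y]=1-1/K.\tag{7}$$

If $\beta<1$, the attack outputs $x$. By (7) with $z\sim\gamma_d$ and Pinsker's inequality, the loss is at least $1-1/K-\sqrt{\kappa/2}\ge1-1/K-\eta$.

If $\beta\ge1$, the attack runs Lemma 1 on $f=1-2\,\mathbf h(\cdot)_y$. A label query provides a query to $f$: take $a=1$ exactly when the returned label differs from $y$. Apply the lemma conditionally on $S$, $y$ and the learner's coins, and then average. Both bounds are linear in the relative entropy. By (2) and (7),
$$\mathbb E[1-\mathbf h(x')_y]\ge1-\frac1K-\frac{9\kappa}{2\beta}\ge1-\frac1K-\frac\eta2.$$
By (3),
$$\mathbb E\|x'-x\|^2\le\frac{4\beta^2d}{N}+24\beta\le\frac{\eta^2\epsilon^2}{1024}+\frac{3\eta\epsilon^2}{8}\le\frac{\eta\epsilon^2}{2}.$$
The attack outputs $x'$ if $x'\in B_\epsilon(x)$, and $x$ otherwise. By Markov's inequality, this lowers the loss by at most $\eta/2$. ∎

**Corollary 2.** *Let $K=2$, $\eta<1/2$, $\eta'=(1/2-\eta)/2$ and $0<\epsilon\le\sqrt d$. Suppose that $\Pi(\mathcal D)>1-\eta'$. If a learner with $n$ samples has $\mathcal R^N_\epsilon\le\eta$ on all of $\mathcal D$, where $1\le N\le\infty$, then $\kappa_n(\Pi)>\eta'^3\Lambda_N(\epsilon)/600$.*

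*Proof.* Every $N$-query attack has average loss below $\eta+\eta'=1/2-\eta'$, so Theorem 2 applies in contrapositive form. For $N=\infty$, use any finite $N\ge\epsilon^2d$. ∎

**Remark 2 (Other reference measures).** One may replace $\gamma_d$ by its image $Q$ under any $1$-Lipschitz map $G$ known to the attacker. Draw $z$ from $\gamma_d$ conditioned on $G(z)=x$, steer $f\circ G$ from $z$, and apply $G$ to the result. If $x\sim P$, then $z$ has density $\frac{dP}{dQ}\circ G$ with respect to $\gamma_d$, so the relative entropy is unchanged.

**Links with earlier attacks.** Tampering with an input step by step, guided by a conditional expectation, is the method of computational concentration of measure [9, 16]. Those attacks use a number of queries polynomial in the dimension and in the inverse of the clean error, and that error can be exponentially small in $n$. Lemma 1 runs the tampering under a reference measure that differs from the law of the input. It pays for the difference only through $\kappa/\beta$.

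The entropy accounting resembles the stochastic control proof of Talagrand's inequality [14], and $a_ig_i$ is the usual sign estimate of a gradient [4]. For Lipschitz generative models, white-box vulnerability was shown in [10]. Quadratic query thresholds are also known for adaptive statistical queries [20] and in linear sketching [1], where the defender is required to answer a broad class of queries accurately. A classifier has to be correct only near the data.

## 5 Families of Distributions for Which the Bounds Are Tight

In this section the label $y$ is uniform on $\{\pm1\}$.

### 5.1 Gaussian Classes with Unknown Covariances

Let $d=2k$. For a $k\times k$ matrix $A$, let $\rho_A$ be the law of $(x,y)$ with
$$x=(u,v),\qquad u\sim\gamma_k,\qquad v=yAu,$$
where $u$ is independent of $y$. The two classes are centered Gaussians that differ in the sign of the correlation between the two halves of $x$. Let $\mathcal D_{\rm cov}$ consist of the $\rho_A$ with $\|A\|_{\rm op}\le3$ and $\|A\|_F^2\ge k/2$.

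**Theorem 3.** *Fix $\eta\in(0,1/2)$ and $\alpha\in(0,1/30)$. For all large even $d$, we have $n_0(\mathcal D_{\rm cov},\sqrt d/30,\eta/2)=O(1)$, and*
$$n_N(\mathcal D_{\rm cov},\alpha\sqrt d,\eta)=\Theta\big(\min\{\sqrt N,d\}\big)\qquad\text{for all }1\le N\le\infty.$$
*The constants depend only on $\alpha$ and $\eta$. In particular, Corollary 1 is tight for every query budget.*

*Proof.* **Transfer attacks.** Given samples $((u_j,v_j),y_j)_{j\le n}$, classify $(u',v')$ by the sign of
$$\frac1n\sum_jy_j\langle u',u_j\rangle\langle v',v_j\rangle=\frac1n\sum_j\langle u',u_j\rangle\langle A^\top v',u_j\rangle.$$
For fixed $(u',v')$, the summands are independent, with mean $\langle Au',v'\rangle$ and variance at most $2\|u'\|^2\|A^\top v'\|^2\le18\|u'\|^2\|v'\|^2$.

For a test point $(u,yAu)$, put $a=\|Au\|$. The variable $a^2$ has mean $\|A\|_F^2\ge k/2$ and variance at most $18\|A\|_F^2$. By Chebyshev's inequality, $\|u\|^2\le2k$ and $a^2\ge k/4$ except with probability at most $146/k$.

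On this event $\sqrt d/30\le a/10$. Every $(u',v')$ within distance $\sqrt d/30$ of the test point then satisfies
$$y\langle Au',v'\rangle\ge(1-0.4-0.03)a^2\ge a^2/2,\qquad\|u'\|\le3a,\qquad\|v'\|\le1.1a.$$
Each summand has variance at most $200a^4$, so each such point is misclassified with probability at most $800/n$. The transfer risk is at most $800/n+146/k$. This proves the first claim, and Corollary 1 gives the upper bound on $n_N$.

**Lower bound.** Let $\Pi$ give $A$ independent $\mathcal N(0,1/k)$ entries. Then $\mathbb P(\|A\|_{\rm op}>3)\le e^{-k/2}$ [6, Theorem II.13], and $\mathbb P(\|A\|_F^2<k/2)\le8/k^2$ by Chebyshev's inequality. So $\Pi(\mathcal D_{\rm cov})\to1$.

Suppose $n+2\le k/2$, and let $U$ be the orthogonal projection onto the span of $u_1,\dots,u_n$. The training set reveals $AU$ and nothing about $A(I-U)$. The test vector $u$ is standard Gaussian given $(S,y)$. Given $(S,y,u)$,
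$$v\sim\mathcal N(yAUu,\ tI_k),\qquad t=\|(I-U)u\|^2/k.$$
We have $\mathbb E\|AUu\|^2=n$, $\mathbb Et=(k-n)/k$ and $\mathbb E[1/t]=k/(k-n-2)$. Using $-\log t\le1/t-1$,
$$\kappa_n(\Pi)=\frac12\mathbb E\big[\|AUu\|^2+k(t-1-\log t)\big]\le\frac{k(n+2)}{2(k-n-2)}\le n+2.$$

By Corollary 2, a learner with risk at most $\eta$ has either $n+2>k/2$ or $n+2=\Omega(\min\{\alpha^2d,\alpha\sqrt N\})$. Since $n\ge(n+2)/3$, both cases give $n=\Omega(\min\{\sqrt N,d\})$. ∎

### 5.2 Gaussian Classes with Unknown Means

Let $\rho_\theta$ be the law of $(x,y)$ with $x\sim\mathcal N(y\theta,I)$. Let $\mathcal D_{\rm mean}$ consist of the $\rho_\theta$ with $d^{1/4}\le\|\theta\|\le2d^{1/4}$. Up to scaling, this is the regime of Schmidt et al. [19], who study white-box $\ell_\infty$ attacks.

**Theorem 4.** *Fix $\eta\in(0,1/2)$. For all large $d$, all $0<\epsilon\le d^{1/4}/4$ and all $1\le N\le\infty$, the following hold with constants depending only on $\eta$.*

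*(a) $n_N(\mathcal D_{\rm mean},\epsilon,\eta)=\Theta\big(1+\min\{\epsilon^2,\epsilon\sqrt{N/d}\}\big)$. A linear classifier with Gaussian weight noise attains this rate.*

*(b) Every learner that outputs a deterministic classifier $z\mapsto\mathrm{sign}\langle w,z\rangle$, $\|w\|=1$, needs $\Omega(\min\{\epsilon^2,\epsilon^2N/d\})$ samples.*

*Proof.* **Lower bound in (a).** Let $\Pi$ draw $\theta\sim\mathcal N(0,bI)$ with $b=2/\sqrt d$, so that $\Pi(\mathcal D_{\rm mean})\to1$. The posterior of $\theta$ is $\mathcal N(\bar\theta,b_nI)$, where $b_n=b/(1+nb)$ and $\mathbb E\|\bar\theta\|^2=d(b-b_n)\le4n$. Given $(S,y)$, we have $x\sim\mathcal N(y\bar\theta,(1+b_n)I)$. Hence
$$\kappa_n(\Pi)\le2n+db^2/4=2n+1,$$
and Corollary 2 gives the bound.

**Upper bound in (a).** Let $\hat\theta=\frac1n\sum_jy_jx_j=\theta+Z/\sqrt n$, where $Z\sim\gamma_d$. Label $z$ by $\mathrm{sign}\langle\hat\theta+\nu g,z\rangle$, with $\nu^2=\eta/200$ and a fresh $g$ for each prediction. Condition on $(x,y)$, and write the attack's output as $x'=x+\delta$. We claim that
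$$\mathbb E\langle Z,\delta\rangle^2\le\epsilon^2\min\Big\{d,\ 1+\frac{N}{\nu^2n}\Big\}.\tag{8}$$

The first bound is Cauchy–Schwarz, and it also holds for white-box attacks. For the second, we may assume that the queries $e_1,\dots,e_N$ are unit vectors, and give the attacker the real numbers $\langle\hat\theta+\nu g,e_i\rangle$. Given its view, $Z$ is Gaussian with some mean $\bar Z$ and covariance $(I+H)^{-1}$, where $H=\sum_ie_ie_i^\top/(\nu^2n)$. Therefore
$$\mathbb E\|\bar Z\|^2=d-\mathbb E\,\mathrm{tr}\big[(I+H)^{-1}\big]\le\mathbb E\,\mathrm{tr}H=\frac N{\nu^2n}.$$
The vector $\delta$ is determined by the view, so $\mathbb E\langle Z,\delta\rangle^2\le\epsilon^2(1+\mathbb E\|\bar Z\|^2)$. This proves (8).

With probability $1-o(1)$, uniformly over the family, $\|x\|\le2\sqrt d-\epsilon$ and $y\langle\theta,x\rangle\ge\frac34\|\theta\|^2$. On this event $y\langle\theta,x'\rangle\ge\sqrt d/2$. An error then requires
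$$\Big|\frac{\langle Z,x\rangle}{\sqrt n}+\frac{\langle Z,\delta\rangle}{\sqrt n}+\nu\langle g,x'\rangle\Big|\ge\frac{\sqrt d}2.$$
By Markov's inequality for the square and by (8), this has probability at most
$$\frac{48}n+48\nu^2+12\min\Big\{\frac{\epsilon^2}{n},\ \frac1n+\frac{\epsilon^2N}{\nu^2n^2d}\Big\}.$$
This is at most $\eta/2$ once $n\ge C_\eta(1+\Lambda_N(\epsilon))$.

**Part (b).** Put $q=\min\{N,d\}$. If $q<\sqrt d$, then $\epsilon^2q/d\le1$ and there is nothing to prove. Otherwise, query independent points $g_1,\dots,g_q\sim\gamma_d$ and form $p=\sum_i\mathrm{sign}\langle w,g_i\rangle\,g_i$. Output $x-y\epsilon p/\|p\|$.

With probability $1-o(1)$, we have $\langle w,p\rangle=\sum_i|\langle w,g_i\rangle|\ge q/2$. The component of $p$ orthogonal to $w$ is $\mathcal N(0,qI_{d-1})$, so it has norm at most $2\sqrt{qd}$ with probability $1-o(1)$. On these events $\langle w,p\rangle/\|p\|\ge\frac15\sqrt{q/d}$.

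Under the prior above, $\mathbb E\langle w,x\rangle^2\le4n+2$. The attack therefore fails with probability at most $25(4n+2)d/(\epsilon^2q)+o(1)$. A risk below $1/2$ on $\mathcal D_{\rm mean}$ forces $n=\Omega(\epsilon^2q/d)$. ∎

**Example 1 (Randomization saves data).** Take $\epsilon=d^{1/4}/4$. A constant number of samples suffices against up to $\sqrt d$ queries, and the white-box cost $\Theta(\sqrt d)$ is reached only at about $d^{3/2}$ queries. Against $d$ queries, weight noise needs $\Theta(d^{1/4})$ samples, while deterministic linear classifiers already need $\Omega(\sqrt d)$.

## 6 Conclusion and Future Work

Viewing a learner as a mixture places transfer attacks and white-box attacks at the two ends of its matching penny gap. We have shown that the worst-case sample overhead between them is $\Theta(\min\{\sqrt N,d\})$, that randomized ensembles attain it, and that one label-only attack enforces it against all stateless defenses. Several questions remain open.

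**Stateful defenses.** Lemma 1 uses the fact that the queries and the final input are handled by the same function $f$. Our lower bounds do not cover defenses that remember earlier queries.

**Other norms.** Theorem 1 holds in every norm, but Theorem 2 controls only the Euclidean size of the perturbation. An $\ell_\infty$ version would have to stop the steering from concentrating on a few coordinates.

**Threshold classifiers under queries.** In the binary white-box setting, thresholding a randomized ensemble at a suitable level never increases its risk [12, Section 4]. Our proof of Theorem 1(a) does not survive thresholding, because one member can then decide an answer. Theorem 4(b), and the recent separation between randomized and deterministic mechanisms in adaptive data analysis [5], suggest that weighted ensembles withstand fewer queries than randomized ones.

**Accuracy and number of classes.** We treated $\eta$ and $K$ as constants. Their optimal role is unknown, and the corresponding question about accuracy is a central one in adaptive data analysis [7].
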